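\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{xspace}
\usepackage{algpseudocode}
\usepackage{algorithm}
\newcommand{\local}{\textsc{Local}\xspace}
\newcommand{\congest}{\textsc{Congest}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}
\title{Exact Distributed Sampling\\ up to the Uniqueness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Distributed Sampling up to the Uniqueness Threshold}
\institute{}
\maketitle

\begin{abstract}
Distributed Markov chains sample approximately from many weighted local constraint satisfaction problems in $O(\log n)$ rounds. Pemmaraju and Sobel (arXiv 2023) obtained \textit{exact} samples in the same time when a bounding chain contracts, which for the hardcore model requires fugacity below $1/\Delta$. We show that the bounding chain need not contract. It is enough that it grows at a bounded rate, provided that the single-site chain satisfies a modified log-Sobolev inequality or a Dobrushin-type condition. Either hypothesis gives convergence with small \textit{relative} error in logarithmic time, and we remove this error by changing, very rarely, the label of one vertex. The result is an $O(\log n)$-round exact sampler in the \congest model for the hardcore and Ising models throughout their uniqueness regimes, with no dependence on the maximum degree $\Delta$. For the hardcore model both the range and the number of rounds are optimal. The same bound holds for weighted dominating sets with $\lambda\geq(1+\delta)(\Delta+1)$ and, for large $\Delta$, for colorings with $(1+\delta)\Delta$ colors.

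\keywords{Distributed Sampling, Perfect Sampling, Hardcore Model, Modified Log-Sobolev Inequality}
\end{abstract}

\section{Introduction}
In a distributed sampling problem, each vertex of a network outputs a label, and together the labels must form a random solution of a weighted local constraint satisfaction problem (CSP). The usual method is to run a Markov chain in parallel \cite{FSY,FG,FHY}. For many CSPs on $n$ vertices, $O(\log n)$ rounds bring the output within total variation distance $1/\mathrm{poly}(n)$ of the target distribution.

Pemmaraju and Sobel \cite{PS} studied when the error can be made zero. They apply coupling from the past \cite{PW} with a \textit{bounding chain}, which keeps at each vertex a set of labels that the vertex might have. Their main theorem gives an exact sample in $O(\log n)$ rounds if $\gamma-\Delta_k\beta$ is at least a positive constant. Here $\gamma$ is the rate at which an uncertain vertex becomes certain, and $\Delta_k\beta$ bounds the rate at which it makes other vertices uncertain. For the hardcore model on graphs of maximum degree $\Delta$, this allows fugacity $\lambda\leq(1-\delta)/\Delta$. Sampling only becomes hard at the \textit{uniqueness threshold}
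$$\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^{\Delta}}\sim\frac{e}{\Delta}.$$
For colorings their algorithm does not terminate. This paper replaces their condition by standard conditions for rapid mixing, and so closes the gap between $1/\Delta$ and $\lambda_c(\Delta)$.

\paragraph{Comparable Results.}
Feng and Yin \cite{FY} sample under strong spatial mixing, which covers $\lambda<\lambda_c(\Delta)$. They use $O(\log^3n)$ rounds and large messages, and the sample is exact conditioned on no vertex failing. Fu, Jiang, and Yin \cite{FJY} remove the failures, in $\mathrm{polylog}(n)$ rounds of the \local model. The resampling algorithms of \cite{GJL,FVY} take $O(\log n)$ rounds, but need $\lambda$ well below the threshold. Logarithmic-round exact sampling of colorings was recently achieved on trees \cite{Trees}. Liu, Wang, Yin, and Zhou \cite{LWYZ} sample a single label of the hardcore or Ising model exactly, with constant expected work throughout the uniqueness regime. Their result is in a query model, and joint samples are produced one vertex after another.

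\subsection{Main Results}
\begin{enumerate}
\item We prove a general theorem on exact sampling (Theorem \ref{thm:main}). Let $K$ bound the rate at which an uncertain vertex makes others uncertain. The theorem of \cite{PS} needs this rate to be below 1, whereas we allow any constant. If the single-site chain satisfies a modified log-Sobolev inequality or contracts the Hamming distance, at a constant rate, and local weights are not superpolynomially small, we sample exactly in $O(\log n)$ rounds. The bound holds with high probability and in expectation. Constraints of diameter 1 need only \congest messages. The single-site form of the condition in \cite{PS} is a special case (Corollary \ref{cor:PS}).

\item We show that under either hypothesis, time $O(\log n)$ suffices for \textit{every} labeling to have the right probability up to a factor $1\pm1/\mathrm{poly}(n)$ (Theorem \ref{thm:pointwise}). The known general route from a modified log-Sobolev inequality, through the ordinary log-Sobolev inequality \cite{STY,DSC}, gives $O(\log^2n)$.

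\item We obtain $O(\log n)$-round exact \congest samplers in the ranges below. The hidden constants depend on $\delta>0$ but not on $\Delta$.
\begin{center}
\begin{tabular}{l|l|l}
CSP & Range in \cite{PS} & This paper\\ \hline
hardcore model & $\lambda\leq(1-\delta)/\Delta$ & $\lambda\leq(1-\delta)\lambda_c(\Delta)$\\
dominating sets & $\lambda\geq(1+\delta)\Delta^2$ & $\lambda\geq(1+\delta)(\Delta+1)$\\
Ising model & no time bound & uniqueness regime with slack $\delta$\\
$q$-colorings & open for $q=O(\Delta)$ & $q\geq(2+\delta)\Delta$, or\\
 & & $q\geq(1+\delta)\Delta$ and $\Delta\geq\Delta_0(\delta)$
\end{tabular}
\end{center}
\end{enumerate}

The algorithm is simple. Each vertex \textit{flags} itself with probability $1/\mathrm{poly}(n)$, and the network simulates the chain for time $O(\log n)$. Unflagged vertices output their labels immediately. A flagged vertex first learns the whole instance, and may then change its own label. We show that these rare changes can cancel the error of the chain exactly.

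The wider range has a price. The vertices must know a polynomial upper bound on $n$ and a lower bound on the mixing rate. Also, a flagged vertex may spend exponential time on local computation. In our applications local computation is therefore polynomial with high probability, while in the applications of \cite{PS} it is always polynomial.

\section{Technical Preliminaries}
\subsection{Sampling Weighted Local CSPs}
We use the framework of \cite{PS}. Let $G=(V,E)$ be a connected graph with $n\geq2$ vertices, and let $L$ be a finite set of labels. Each vertex $v$ has a unary constraint $b_v$, which we scale to be a probability distribution on $L$. Its support is $L_v$, and a \textit{labeling} is an element of $\prod_vL_v$. Each constraint set $R\subseteq V$ has diameter at most $k$ in $G$, where $k\geq1$, and carries a constraint $C_R:L^R\to[0,1]$, scaled to have maximum 1. All values are rational, and each vertex knows the constraints that contain it.

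The weight of a labeling $x$ is $\prod_vb_v(x_v)\prod_RC_R(x)$. Let $\Omega$ be the set of \textit{valid} labelings, those of positive weight, and let $\pi$ be the distribution on $\Omega$ proportional to the weight. We write $x^{v\to a}$ for $x$ with the label of $v$ replaced by $a$, and $d(x,y)$ for the Hamming distance. Our examples are the following, before scaling.
\begin{itemize}
\item In the \textit{hardcore model}, an independent set $I$ has weight $\lambda^{|I|}$. The labels are $0$ and $1$, and the constraint sets are the edges.
\item For \textit{weighted dominating sets}, a dominating set $I$ has weight $\lambda^{|I|}$. The constraint sets are the closed neighborhoods, so $k=2$.
\item In the \textit{Ising model}, a labeling by $\pm1$ has weight $\beta^m$, where $m$ is the number of edges whose ends agree.
\item For \textit{$q$-colorings}, every proper coloring has weight 1.
\end{itemize}

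The \textit{local weight} of $x$ at $v$ is $w_v(x)=b_v(x_v)\prod_{R\ni v}C_R(x)$. The vertices know an integer $N$ such that
$$N\geq n+1,\qquad N\geq|L|,\qquad w_v(x)\geq1/N\quad\text{for all }x\in\Omega,\ v\in V.$$
In all our applications $N=\mathrm{poly}(n)$. For $x,y\in\Omega$ we have
\begin{equation}\label{eq:ratio}
\pi(x)\geq N^{-n}\qquad\text{and}\qquad\pi(y)\leq N^{d(x,y)}\pi(x).
\end{equation}
The first bound holds because $x$ has weight at least $\prod_vw_v(x)$ and the total weight is at most 1. For the second, cancel the factors that involve no vertex where $x$ and $y$ differ. What remains is at most 1 for $y$, and at least $\prod_{v:x_v\neq y_v}w_v(x)$ for $x$.

An algorithm \textit{samples exactly} if, with probability 1, every vertex eventually outputs a final label, and the resulting labeling has distribution $\pi$. Its running time is the round of the last output. As in \cite{PS}, a vertex that has output its label stays available to answer and forward messages. Messages are unrestricted in the \local model and have $O(\log n)$ bits in the \congest model.

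\subsection{Related Work on lower bounds}
Stopping an exact sampler early gives an approximate one, so lower bounds for approximate sampling apply here. The hardcore model with constant fugacity requires $\Omega(\log n)$ rounds on bounded-degree graphs, even in the \local model \cite{FSY,GJL}. For fixed $\Delta\geq3$ and $\lambda>\lambda_c(\Delta)$, it requires $n^{\Omega(1)}$ rounds \cite{FSY}. Thus our round bound for the hardcore model cannot be improved, and its range cannot be extended past $\lambda_c(\Delta)$.

\section{Distributed Markov Chain}
We use the continuous-time, single-site version of the chain in \cite{FSY,PS}. Each vertex has a Poisson clock of rate 1. A ring of the clock at $v$ is called an \textit{update}. It comes with an independent \textit{mark} $\xi$, which consists of a proposal $a\sim b_v$ and independent uniform numbers $U_R\in[0,1)$ for $R\ni v$. If the current labeling is $x$, the new label of $v$ is
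$$\varphi_v(\xi,x)=\begin{cases}a&\text{if }U_R<C_R(x^{v\to a})\text{ for all }R\ni v,\\x_v&\text{otherwise.}\end{cases}$$
If $x$ and $y$ differ exactly at $v$, the chain moves from $x$ to $y$ at rate $Q(x,y)=w_v(y)$. Hence it stays in $\Omega$, and $\pi(x)Q(x,y)=\pi(y)Q(y,x)$. We also write $Q$ for the generator, $(Qg)(x)=\sum_{y\neq x}Q(x,y)(g(y)-g(x))$, and put $P_t=e^{tQ}$.

Norms and inner products of functions on $\Omega$ are taken with respect to $\pi$. Define $\Ent(g)=\E_\pi[g\ln g]-\E_\pi[g]\ln\E_\pi[g]$ and
$$\Dir(g,h)=-\langle g,Qh\rangle=\frac12\sum_{x\neq y}\pi(x)Q(x,y)(g(x)-g(y))(h(x)-h(y)).$$
Let $\mathrm{tv}_v(x,y)$ be the total variation distance between the distributions of $\varphi_v(\xi,x)$ and $\varphi_v(\xi,y)$.

\begin{definition}\label{def:rate}
The CSP has \emph{rate} $\rho\in[1/N,1]$ if at least one of the following holds.
\begin{description}
\item[(E)] The modified log-Sobolev inequality $\rho\Ent(g)\leq\Dir(g,\ln g)$ holds for all $g:\Omega\to(0,\infty)$.
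\item[(C)] With $\alpha=\sqrt\rho$, we have $\sum_v\mathrm{tv}_v(x,y)\leq(1-\alpha)\,d(x,y)$ for all $x,y\in\Omega$.
\end{description}
\end{definition}

\begin{definition}\label{def:sens}
The CSP has \emph{sensitivity} $K$ if, for every product $S=\prod_uS_u$ of nonempty sets $S_u\subseteq L_u$,
$$\sum_{v:\,|S_v|=1}\Pr_\xi\big[\varphi_v(\xi,\cdot)\text{ is not constant on }S\big]\leq K\sum_u(|S_u|-1).$$
\end{definition}

The rate determines how long the chain must run, and the sensitivity determines how fast it can be simulated. The simulation uses the idea of Feng, Hayes, and Yin \cite{FHY} of resolving an update before all the labels it reads are known. We include a short analysis that covers general constraints.

The simulation proceeds in \textit{steps}, and each vertex resolves its updates in order of time. For a time $t$ and an integer $j\geq0$, consider the updates of $u$ before time $t$. Let $S^j_u(t)$ consist of the label of $u$ after the last of them that is resolved in steps $1,\dots,j$ (the initial label if there is none), together with the proposals of those still unresolved. Put $S^j(t)=\prod_uS_u^j(t)$.

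\begin{algorithm}
\caption{Simulating the chain up to time $T$, at vertex $v$}
\label{alg:sim}
\begin{algorithmic}
\Require $v$ holds its label in a valid labeling $x_0$
\State generate the updates of $v$ in $[0,T]$, with their marks
\State send the initial label, update times, and proposals to all vertices within distance $k$
\For{$j=0,1,2,\dots$, while $v$ has an unresolved update} \Comment{Step $j+1$}
\State let $t$ and $\xi$ be the time and mark of the earliest such update
\If{$\varphi_v(\xi,\cdot)$ is constant on $S^j(t)$}
\State resolve the update, with this constant as the new label
\EndIf
\State report the outcome of the step to all vertices within distance $k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sim}
Let the CSP have sensitivity $K$, let $T\leq N^{O(1)}$, and let $c\geq1$ be a constant. Algorithm \ref{alg:sim} computes a labeling with distribution exactly $P_T(x_0,\cdot)$. It takes $O(k((1+K)T+\log N))$ rounds, in expectation and with probability at least $1-N^{-c-1}$. If $k=1$, its messages have $O(\log N)$ bits.
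\end{theorem}
\begin{proof}
By induction over the updates in order of time, the state of the chain just before time $t$ lies in $S^j(t)$ for all $j$, and each update is resolved with its true outcome. The same induction shows that the step in which an update is resolved depends only on that update and on earlier ones. It also shows that the $i$th update in the network is resolved by step $i$.

Let $r_v(t)$ be the step that resolves the last update of $v$ in $[0,t]$, or 0 if there is none. Put $W(t)=\sum_v2^{r_v(t)}$. Condition on the updates before time $t$, and write $r_u$, $W$, and $S^j$ for the values they determine. A vertex resolves at most one update per step, so
$$|S_u^j|-1\leq(r_u-j)_+,$$
where $z_+=\max(z,0)$. Suppose that $v$ has an update at time $t$, with a fresh mark $\xi$, and let $r'>r_v$ be the step that resolves it. Then $W$ increases by
$$2^{r'}-2^{r_v}=2^{r_v}+\sum_{j\geq r_v}2^{j+1}\,\mathbf 1[r'>j+1].$$
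For $j\geq r_v$ the set $S_v^j$ is a singleton, and $r'>j+1$ implies that $\varphi_v(\xi,\cdot)$ is not constant on $S^j$. Average over $\xi$, sum over $v$, and apply Definition \ref{def:sens} to each $S^j$. The expected rate of increase of $W$ is then at most
$$W+K\sum_u\sum_{j\geq0}2^{j+1}(r_u-j)_+\leq W+K\sum_u2^{r_u+1}\sum_{i\geq1}i2^{-i}=(1+4K)W.$$
The total number of updates is Poisson, so $\E W(T)$ is finite, and Gr\"onwall's inequality gives $\E W(T)\leq ne^{(1+4K)T}$. The number of steps $r^*=\max_vr_v(T)$ therefore satisfies
\begin{equation}\label{eq:steps}
\Pr[r^*\geq r]\leq ne^{(1+4K)T}2^{-r}.
\end{equation}

It remains to count rounds. Only the order of the update times is used. Each time is first sent to $B$ binary places, and a vertex that sees a tie asks for $B$ more places of the times involved, repeatedly if necessary. Let $H\geq1$ be the number of blocks of $B$ places needed to separate all update times in the network. The expected number of pairs of updates within time $s$ of each other is at most $n^2Ts$, so $\Pr[H>i]\leq n^2T2^{-Bi}$ for $i\geq1$. Choose $B=O(\log N)$ so that this is at most $N^{-(c+2)i}$.

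No vertex has more than $r^*$ updates. Hence the initial exchange takes $O(kH(r^*+1))$ rounds, and for $k=1$ it uses $O(\log N)$-bit messages. A vertex performs each step as soon as the reports it needs have arrived, so the steps add $O(kr^*)$ rounds. The high-probability bound follows from (\ref{eq:steps}) and $\Pr[H>1]\leq N^{-c-2}$. The bound in expectation follows from (\ref{eq:steps}), $\E H^2=O(1)$, and the Cauchy--Schwarz inequality. \qed
\end{proof}

The vertices need not start together. If $x_0$ comes from another algorithm, each vertex starts when its label is ready, and the two running times add.

\section{Distributed Error Correction}
\subsection{Pointwise Mixing}
Our correction acts with small probability, independently of the simulated labeling. It can therefore move only a small fraction of the probability of each labeling, and a bound on total variation distance is not enough. We need to control the density $f_t^x(y)=P_t(x,y)/\pi(y)$ at every point. By reversibility, $f_t^x=P_tf_0^x$.

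\begin{theorem}\label{thm:pointwise}
If the CSP has rate $\rho$, then for all $x,y\in\Omega$ and $t\geq48\rho^{-1}\ln N$,
$$|f_t^x(y)-1|\leq N^{32}e^{-\rho t/2}.$$
\end{theorem}

Initially $\|f_0^x\|_2=\pi(x)^{-1/2}$, which is typically exponential in $n$. The main task is to make this norm polynomial by time $t_1=24\rho^{-1}\ln N$. We treat the two conditions separately.

For (E) we follow Gross's proof of hypercontractivity, as presented in \cite{DSC}. We also use an observation from \cite{TY,STY}: the modified and ordinary log-Sobolev inequalities are comparable on functions whose neighboring values have bounded ratio. This comparison loses a factor $\log N$. The point of the next proof is that the loss is only a constant factor for exponents very close to 1, so that it ends up being additive.

\begin{lemma}\label{lem:E}
Under \emph{(E)}, $\|f_{t_1}^x\|_2\leq e$ for all $x\in\Omega$.
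\end{lemma}
\begin{proof}
Condition (E) forces the chain to be irreducible on $\Omega$. Hence the function
$$u_t=(I-Q)^{-1}f_t^x=\int_0^\infty e^{-s}f_{t+s}^x\,ds$$
is positive, and it satisfies $\frac{d}{dt}u_t=Qu_t$. We have $u_t-Qu_t\geq0$. The total rate out of a state is at most $n$, and every positive rate is at least $1/N$. So $(n+1)u_t(y)\geq u_t(z)/N$ whenever $Q(y,z)>0$. By symmetry, for such pairs,
\begin{equation}\label{eq:regular}
|\ln u_t(y)-\ln u_t(z)|\leq\ell:=2\ln N.
\end{equation}

Let $p>1$, and let $a=e^sb$ with $b>0$ and $0\leq s\leq\ell$. We use $1-e^{-ps}\leq p(1-e^{-s})$, and $z\leq(1+z)(1-e^{-z})$ with $z=(p-1)s$. These give
\begin{align*}
(a^p-b^p)(\ln a^p-\ln b^p)&=a^p(1-e^{-ps})\,ps\\
&\leq p^2\Big(\ell+\frac1{p-1}\Big)a^p(1-e^{-s})(1-e^{-(p-1)s})\\
&=p^2\Big(\ell+\frac1{p-1}\Big)(a-b)(a^{p-1}-b^{p-1}).
\end{align*}
By (\ref{eq:regular}) this applies to every term of $\Dir(u_t^p,\ln u_t^p)$, so (E) yields
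\begin{equation}\label{eq:plsi}
\rho\Ent(u_t^p)\leq p^2\Big(\ell+\frac1{p-1}\Big)\Dir(u_t,u_t^{p-1}).
\end{equation}

Let $p=p(t)$ solve $p'=\rho/(\ell+\frac1{p-1})$ with $p(0)=1+1/(n\ln N)$. It reaches 2 at time
$$t_*=\rho^{-1}\big(\ell\,(2-p(0))+\ln(n\ln N)\big)\leq4\rho^{-1}\ln N.$$
Differentiating and using (\ref{eq:plsi}),
$$\frac{d}{dt}\ln\|u_t\|_{p(t)}=\frac1{\E_\pi[u_t^p]}\Big(\frac{p'}{p^2}\Ent(u_t^p)-\Dir(u_t,u_t^{p-1})\Big)\leq0.$$
Each $P_s$ is a contraction in every $p$-norm. Together with (\ref{eq:ratio}), this gives
$$\|u_{t_*}\|_2\leq\|u_0\|_{p(0)}\leq\|f_0^x\|_{p(0)}=\pi(x)^{-(p(0)-1)/p(0)}\leq e.$$
Finally, $-Q$ is self-adjoint, and $e^{-\zeta}\leq1/(1+\zeta)$ for each of its eigenvalues $\zeta\geq0$. Hence $\|f_{t_*+1}^x\|_2\leq\|u_{t_*}\|_2$. The lemma follows because $t_*+1\leq t_1$. \qed
\end{proof}

For (C) we couple the chain with a stationary copy and look at the moment when the two are closest. Passing within distance $m$ of the stationary copy bounds the density by $N^{O(m)}$, while staying at distance at least $m$ has probability $N^{-\Omega(m)}$.

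\begin{lemma}\label{lem:C}
Under \emph{(C)}, $\|f_{t_1}^x\|_2\leq N^4$ for all $x\in\Omega$.
\end{lemma}
\begin{proof}
Run two copies $X_t,Y_t$ with the same clocks, where $X_0=x$ and $Y_0\sim\pi$. At each update, couple the two new labels optimally. Put $D_t=d(X_t,Y_t)$ and $M=\min_{t\leq t_1}D_t$. From a pair of states at distance $j$, the distance drops by one at some rate $\mu^-\leq j$ and rises by one at some rate $\mu^+$. The sum in (C) equals $j-\mu^-+\mu^+$, so
\begin{equation}\label{eq:drift}
\mu^+-\mu^-\leq-\alpha j.
\end{equation}

We first claim that for all integers $m\geq0$,
\begin{equation}\label{eq:far}
\Pr[M\geq m]\leq N^{-5m}.
\end{equation}
Let $m\geq1$, $\omega=\alpha m/2$, and $F(j)=\prod_{i=1}^j(1+\omega/i)$. For $0\leq j\leq n$ we have $1\leq F(j)\leq\binom{n+m}{m}\leq N^m$. When $D_t=j\geq m$, the drift of $F(D_t)$ divided by $F(j)$ is
$$\frac{\omega\mu^+}{j+1}-\frac{\omega\mu^-}{j+\omega}\leq\frac\omega j\Big(\mu^+-\mu^-+\frac{\omega\mu^-}{j}\Big)\leq-\alpha\omega+\frac{\omega^2}{m}=-\frac{\rho m}4.$$
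So $e^{\rho mt/4}F(D_t)$, stopped when $D_t$ first falls below $m$, is a nonnegative supermartingale. It follows that $\Pr[M\geq m]\leq N^me^{-\rho mt_1/4}=N^{-5m}$.

Next we claim that for all $y\in\Omega$ and $m\geq0$,
\begin{equation}\label{eq:near}
\Pr[X_{t_1}=y,\ M\leq m]\leq(nt_1+1)N^{3m}\pi(y).
\end{equation}
Condition on the number $J$ of updates in $[0,t_1]$. They occur at independent uniform vertices. Whatever the past, each of them moves either copy according to the matrix $I+Q/n$, which preserves $\pi$. Let $X^{(i)},Y^{(i)}$ be the states after $i$ updates, so that $Y^{(i)}\sim\pi$. Let $A_i$ be the event $d(X^{(i)},Y^{(i)})\leq m$. At most $(n|L|)^m\leq N^{2m}$ labelings lie within distance $m$ of a given $z\in\Omega$. Thus (\ref{eq:ratio}) gives
$$\Pr[X^{(i)}=z,\ A_i\mid J]\leq\Pr[d(z,Y^{(i)})\leq m\mid J]\leq N^{3m}\pi(z).$$
The remaining $J-i$ updates preserve $\pi$, so $\Pr[X_{t_1}=y,\ A_i\mid J]\leq N^{3m}\pi(y)$. Summing over $i=0,\dots,J$ and using $\E J=nt_1$ proves (\ref{eq:near}).

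Now let $g:\Omega\to\mathbb R$. Split according to the value of $M$, and apply the Cauchy--Schwarz inequality, (\ref{eq:far}), and (\ref{eq:near}):
\begin{align*}
|\langle f_{t_1}^x,g\rangle|=|\E g(X_{t_1})|&\leq\sum_{m\geq0}\Pr[M\geq m]^{1/2}\,\E\big[g(X_{t_1})^2\,\mathbf 1[M\leq m]\big]^{1/2}\\
&\leq\sqrt{nt_1+1}\,\|g\|_2\sum_{m\geq0}N^{-m}.
\end{align*}
Since $nt_1+1\leq24N^3$ and $N\geq3$, this is at most $N^4\|g\|_2$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:pointwise}]
The spectral gap of $-Q$ is at least $\rho/2$. Under (E), this follows by taking $g=1+\epsilon h$ and letting $\epsilon\to0$. Under (C), inequality (\ref{eq:drift}) gives $\E D_t\leq ne^{-\alpha t}$ from any two starting states. So $|P_tg(x)-P_tg(y)|=O(e^{-\alpha t})$ for every $g$, and every nonconstant eigenfunction of $-Q$ has eigenvalue at least $\alpha\geq\rho$.

For $t\geq2t_1$, the two lemmas now give $\|f_{t/2}^x-1\|_2\leq N^4e^{-(\rho/2)(t/2-t_1)}$. By reversibility,
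$$|f_t^x(y)-1|=|\langle f_{t/2}^x-1,\,f_{t/2}^y-1\rangle|\leq N^8e^{\rho t_1}e^{-\rho t/2}=N^{32}e^{-\rho t/2},$$
as required. \qed
\end{proof}

\subsection{Correcting One Label}
In the sequential setting, G\"obel, Liu, Manurangsi, and Pappik \cite{GLMP} make an approximate sampler exact by an expensive correction that is rarely invoked. We borrow this principle. The obstacle in a network is that most vertices output before they can learn that a correction is taking place. We therefore write the error as a flow along single-site moves, so that each piece of it can be removed by one vertex acting alone. The flow comes from a Poisson equation, like the exit frequencies in the stopping rules of Lov\'asz and Winkler \cite{LW}.

Suppose that the CSP has rate $\rho$. Fix an integer constant $c\geq1$ and a valid labeling $x_0$, and set
$$\theta=N^{-c-3},\qquad\theta'=\theta(1-\theta)^{n-1},\qquad T=\lceil2(c+39)\rho^{-1}\ln N\rceil.$$
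If vertices are flagged independently with probability $\theta$, then $\theta'\geq\theta/2$ is the probability that a given vertex is the only flagged one. Define
$$f=f_T^{x_0},\qquad h=\int_T^\infty(f_t^{x_0}-1)\,dt,$$
and, for valid labelings $x,y$ that differ at exactly one vertex,
\begin{equation}\label{eq:move}
\Gamma(x,y)=\frac{Q(x,y)\,(h(x)-h(y))_+}{\theta'f(x)}.
\end{equation}

\begin{algorithm}
\caption{Exact sampling, at vertex $v$}
\label{alg:exact}
\begin{algorithmic}
\State become flagged with probability $\theta$, independently of everything else
\State run Algorithm \ref{alg:sim} from $x_0$ up to time $T$, obtaining the label $X_v$
\If{$v$ is not flagged}
\State output $X_v$
\Else
\State collect the instance, $x_0$, $X$, and all flags
\If{$v$ is the only flagged vertex}
\State output each $a\neq X_v$ such that $X^{v\to a}\in\Omega$ with probability $\Gamma(X,X^{v\to a})$,
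\State and output $X_v$ with the remaining probability
\Else
\State output $X_v$
\EndIf
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:exact}
Algorithm \ref{alg:exact} is well defined, and its output has distribution $\pi$.
\end{lemma}
\begin{proof}
The choice of $T$ gives $N^{32}e^{-\rho T/2}\leq\theta N^{-4}\leq\theta\rho/16$. By Theorem \ref{thm:pointwise}, we have $f\geq1/2$ and $|h|\leq\theta/8$ everywhere. Hence $\Gamma(x,y)\leq Q(x,y)$. The rates $Q(x,x^{v\to a})\leq b_v(a)$ sum to at most 1 over $a\neq x_v$, so the probabilities in the algorithm are legitimate.

The labeling $X$ equals $x$ with probability $\pi(x)f(x)$, independently of the flags. So for $y\neq x$, the probability that $X=x$ and the output is $y$ equals $\pi(x)Q(x,y)(h(x)-h(y))_+$. The probability that the output is $x$ is therefore
$$\pi(x)f(x)-\sum_{y\neq x}\pi(x)Q(x,y)(h(x)-h(y))_++\sum_{y\neq x}\pi(y)Q(y,x)(h(y)-h(x))_+.$$
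By reversibility this equals $\pi(x)(f(x)+(Qh)(x))$. Since
$$Qh=\int_T^\infty\frac{d}{dt}f_t^{x_0}\,dt=1-f,$$
it equals $\pi(x)$. \qed
\end{proof}

No exact real arithmetic is needed. The matrix $Q$ is rational, so the numbers in (\ref{eq:move}) can be computed to any precision. The flagged vertex compares increasingly precise approximations with a uniform number generated bit by bit, and this ends with probability 1. The clocks and marks are generated lazily in the same way. The lemma holds for each $x_0$, so $x_0$ may also be random, as long as it is independent of the clocks, marks, and flags.

\subsection{Analysis}
\begin{theorem}\label{thm:main}
Consider a weighted local CSP with constraint diameter $k$, rate $\rho$, and sensitivity $K$. Suppose that the vertices know $N$ and $\rho$ and hold a valid labeling. For every integer constant $c\geq1$, Algorithm \ref{alg:exact} samples exactly from $\pi$ in
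$$O\Big(\frac{k(1+K)}{\rho}\log N\Big)$$
rounds of the \local model, in expectation and with probability at least $1-N^{-c}$. If $k=1$, identifiers have $O(\log N)$ bits, and the instance has a description of at most $N$ bits, then messages of $O(\log N)$ bits suffice.
\end{theorem}
\begin{proof}
The output has distribution $\pi$ by Lemma \ref{lem:exact}. As $T=O(\rho^{-1}\log N)$, Theorem \ref{thm:sim} gives the stated bound for the simulation. If no vertex is flagged, the algorithm ends there.

A flagged vertex floods a request through the network. Each vertex that has received a request and finished its simulation floods a record. The record contains its identifier, the identifiers of its neighbors, its constraints, its labels in $x_0$ and $X$, and its flag. Since $G$ is connected, a flagged vertex has all the records once it has the record of every vertex named in them.

In the \local model this takes $O(n)$ rounds after the simulation ends. With small messages, the records fill $O(N^2)$ numbered packets. Each vertex forwards each packet once, so a packet waits $O(N^2)$ rounds per hop, and $O(N^3)$ rounds suffice. Some vertex is flagged with probability at most $n\theta\leq N^{-c-2}\leq N^{-3}$. The collection therefore adds $O(1)$ rounds in expectation. The stated bound fails with probability at most $N^{-c-1}+N^{-c-2}\leq N^{-c}$. \qed
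\end{proof}

Suppose that all constraint sets are edges. Then the test in Algorithm \ref{alg:sim} takes polynomial time. Indeed, $\varphi_v(\xi,\cdot)$ is constant on $S^j(t)$ exactly when the proposal equals the current label, or every edge $uv$ accepts for all labels in $S^j_u(t)$, or some edge $uv$ rejects for all of them. So with high probability all local computation is polynomial in $N$.

We now recover the condition of \cite{PS}. Their $\gamma$ and $\beta$ refer to a step in which each vertex is active with probability $p$, and both of their applications take $p$ small. We use the limits $\gamma_0$ and $\beta_0$ as $p\to0$. As in their paper, every vertex has at least two labels, and $\Delta_k$ bounds the number of other vertices within distance $k$ of a vertex.

\begin{corollary}\label{cor:PS}
Suppose that for every $v$, the function $\varphi_v(\xi,\cdot)$ is constant with probability at least $\gamma_0$, and that with probability at most $\beta_0$ it takes different values on some two labelings that agree at $v$. If $\gamma_0-\Delta_k\beta_0\geq\alpha$ for a constant $\alpha>0$, then Algorithm \ref{alg:exact} samples exactly in $O(k\log N)$ rounds.
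\end{corollary}
\begin{proof}
If $x_v\neq y_v$, then $\mathrm{tv}_v(x,y)\leq1-\gamma_0$. If $x_v=y_v$, then $\mathrm{tv}_v(x,y)\leq\beta_0$, and it is zero unless $x$ and $y$ differ within distance $k$ of $v$. So (C) holds with $\rho=\alpha^2$, after increasing $N$ to $1/\rho$ if necessary. The same count gives sensitivity $\Delta_k\beta_0\leq1$.

For the initial labeling, each $v$ takes the proposal $a$ of a mark for which $\varphi_v(\xi,\cdot)$ is constant. The constant must be $a$, so this proposal is accepted whatever the other labels are. Hence every constraint containing $v$ is positive when $v$ has label $a$, and the labeling is valid. \qed
\end{proof}

\section{Results for specific CSPs}
In this section $\delta\in(0,1)$ is a constant, and the parameters $\lambda$, $\beta$, and $q$ have $O(\log n)$ bits. The vertices know $\delta$ and a polynomial upper bound on $n$. In each case we can take $N=\mathrm{poly}(n)$. All round bounds hold with high probability and in expectation, and they are uniform in $\Delta$.

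We derive (E) from known results on the \textit{Glauber dynamics}. This is the discrete-time chain $P_{\mathrm{GD}}$ that resamples a uniformly random vertex conditioned on all the others. We say that it satisfies $\mathrm{MLS}(C)$ if $\Ent(g)\leq Cn\,\langle g,(I-P_{\mathrm{GD}})\ln g\rangle$ for all $g>0$. If $x$ and $y$ differ exactly at $v$, then $nP_{\mathrm{GD}}(x,y)=Q(x,y)/Z_v(x)$, where $Z_v(x)=\sum_aw_v(x^{v\to a})$ is the probability that an update at $v$ is accepted. Comparing the two forms term by term,
\begin{equation}\label{eq:compare}
\mathrm{MLS}(C)\ \text{ and }\ \min_{v\in V,\,x\in\Omega}Z_v(x)\geq z\quad\Longrightarrow\quad\text{(E) with }\rho=z/C.
\end{equation}

\begin{theorem}
For $\Delta\geq3$ and $0<\lambda\leq(1-\delta)\lambda_c(\Delta)$, the hardcore model can be sampled exactly in $O(\log n)$ rounds of the \congest model.
\end{theorem}
\begin{proof}
In this range, Chen, Feng, Yin, and Zhang prove $\mathrm{MLS}(C)$ with $C=e^{O(1/\delta)}$ \cite[Theorem 1.3 and Corollary 1.5]{CFYZ}. We have $\lambda_c(\Delta)\leq4$ and $\Delta\lambda_c(\Delta)\leq12$. A proposal of 0 is always accepted, so (\ref{eq:compare}) applies with $z=1/5$. An update at a vertex with $|S_v|=1$ can be nonconstant only if it proposes 1 and some neighbor has $|S_u|=2$. Hence the sensitivity is at most $\Delta\lambda\leq12$. Local weights are at least $\min(1,\lambda)/(1+\lambda)$. Apply Theorem \ref{thm:main}, starting from the empty set. \qed
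\end{proof}

\begin{theorem}
For $\lambda\geq(1+\delta)(\Delta+1)$, weighted dominating sets can be sampled exactly in $O(\log n)$ rounds of the \congest model.
\end{theorem}
\begin{proof}
A proposal of 1 is always accepted. A proposal of 0 has probability $\eta=1/(1+\lambda)$, and it is accepted if every $R\ni v$ contains another vertex labeled 1. Local weights are at least $\eta$, and each vertex lies in at most $\Delta+1$ constraint sets.

To check (C), note that always $\mathrm{tv}_v(x,y)\leq\eta$. Suppose that $x_v=y_v$ and $\mathrm{tv}_v(x,y)>0$. Then there is a set $R$ in which $v$ is the only vertex labeled 1 under one of the two labelings, while under the other some $u\in R\setminus\{v\}$ is also labeled 1. Here $x_u\neq y_u$, and the pair $(u,R)$ determines $v$. So there are at most $(\Delta+1)d(x,y)$ such vertices $v$, and
$$\sum_v\mathrm{tv}_v(x,y)\leq(\Delta+2)\,\eta\,d(x,y)\leq\Big(1-\frac{\delta}{2+\delta}\Big)d(x,y).$$

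For the sensitivity, suppose that $|S_v|=1$ and an update at $v$ is nonconstant on $S$. Then it proposes 0 and $S_v=\{1\}$. Moreover, some $R\ni v$ contains a vertex $u$ with $|S_u|=2$, and no vertex other than $v$ whose set is $\{1\}$. Again $(u,R)$ determines $v$, so the sensitivity is at most $(\Delta+1)\eta\leq1$. Theorem \ref{thm:main} now applies, starting from the labeling that is 1 everywhere.

Although $k=2$, small messages suffice. Vertices send their times, proposals, and reports only to their neighbors. The center of a constraint set $R$ then knows the sets $S_u^j(t)$ for all $u\in R$, and it knows the time $t$ of the earliest unresolved update of each $v\in R$. In each step it tells $v$ whether some other vertex of $R$ has the set $\{1\}$ at that time, and whether all other vertices of $R$ have the set $\{0\}$. A change from 1 to 0 is accepted on all of $S^j(t)$ exactly when the first answer is yes for every $R\ni v$. It is rejected on all of $S^j(t)$ exactly when the second answer is yes for some $R\ni v$. So a step takes two rounds and polynomial computation. The instance is described by $G$ and $\lambda$, so the collection by flagged vertices works as before. \qed
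\end{proof}

\begin{theorem}
For $\Delta\geq3$ and $\frac{\Delta-2+\delta}{\Delta-\delta}\leq\beta\leq\frac{\Delta-\delta}{\Delta-2+\delta}$, the Ising model can be sampled exactly in $O(\log n)$ rounds of the \congest model.
\end{theorem}
\begin{proof}
In this range $\mathrm{MLS}(C)$ holds with $C$ depending only on $\delta$ \cite{AJKPV,CFYZIsing}. After scaling, every edge constraint takes values in $[1-2/\Delta,1]$. So (\ref{eq:compare}) applies with $z=(1-2/\Delta)^\Delta\geq1/27$, and local weights are at least $1/54$. The test on an edge $e$ depends on the neighbor's label only if $U_e\geq1-2/\Delta$, so the sensitivity is at most 2. Apply Theorem \ref{thm:main}, starting from any labeling. \qed
\end{proof}

\begin{theorem}
There is a constant $\Delta_0(\delta)$ such that a uniform proper $q$-coloring can be sampled exactly in $O(\log n)$ rounds of the \congest model if \emph{(i)} $q\geq(2+\delta)\Delta$, or \emph{(ii)} $q\geq(1+\delta)\Delta$ and $\Delta\geq\Delta_0(\delta)$.
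\end{theorem}
\begin{proof}
An initial coloring is found by repeated random color trials in $O(\log n)$ rounds, with high probability and in expectation \cite{Johansson}. All local weights equal $1/q$. An update at a vertex with $|S_v|=1$ can be nonconstant only if its proposal lies in $S_u$ for a neighbor $u$ with $|S_u|\geq2$. For such $u$ we have $|S_u|\leq2(|S_u|-1)$, so the sensitivity is at most $2\Delta/q\leq2$. It remains to show that the rate is constant.

For (i) we use the standard calculation behind Jerrum's bound \cite{Jerrum}. Let $m_v$ be the number of neighbors of $v$ at which $x$ and $y$ differ. At most $m_v$ colors are blocked at $v$ under $x$ but not under $y$, and likewise with $x$ and $y$ exchanged. Hence $\mathrm{tv}_v(x,y)\leq m_v/q$ if $x_v=y_v$. If $x_v\neq y_v$, then $\mathrm{tv}_v(x,y)\leq(\Delta+m_v)/q$, because at most $\Delta+m_v$ colors are blocked under at least one of the two. The sum over $v$ is at most $(2\Delta/q)\,d(x,y)$, which gives (C).

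For (ii), Boban et al.\ \cite[Section 8]{Boban} prove approximate tensorization of entropy. That is, there is a constant $C$ depending only on $\delta$ such that $\Ent(g)\leq C\sum_v\E_\pi[\Ent_v(g)]$ for all $g>0$, where $\Ent_v$ is the entropy conditioned on all labels except that of $v$. By Jensen's inequality, $\Ent_v(g)$ is at most the conditional covariance of $g$ and $\ln g$. This gives $\mathrm{MLS}(C)$, and (\ref{eq:compare}) applies with $z=\delta/(1+\delta)$. \qed
\end{proof}

\section{Conclusion}
Exact distributed sampling does not require a coalescing bounding chain. When the sensitivity is bounded, either of two standard conditions for optimal mixing already gives an exact sample in $O(\log n)$ rounds, with small messages in all our examples and with no dependence on the degree. Two questions remain.

Can the correction be done in polynomial expected time? A flagged vertex only has to make a random choice with the probabilities (\ref{eq:move}), and this may be easier than computing them.

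Can the correction be made local? Coupling from the past needs no bound on $n$, and its running time has an exponential tail. Our algorithm takes polynomially many rounds with polynomially small probability. It would be interesting to obtain both of these properties in the \congest model under the hypotheses of Theorem \ref{thm:main}.

\end{document}
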